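# Correlation Reveals Weak Factors: Instrument Propagation in CP-Factor Models for Tensor Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The factors of a canonical polyadic (CP) factor model cannot be rotated, so correlation among them is a property of the data. Existing theory excludes this correlation or tolerates it. We ask which factors it makes recoverable. Consider $n$ observations of an $m$-mode tensor with sides of order $d$. An isolated factor needs strength $(d^m/n)^{1/4}$ to be visible to low-degree polynomials. We show that a factor correlated with one already found can be recovered at a strength smaller by $n^{1/4}$, and can then reveal further factors. A polynomial-time procedure recovers every factor that is reachable from a strong one in an explicit directed graph. It allows non-orthogonal loadings, unknown error covariance and arbitrary ratios between strengths. When all factors are reachable, each loading is estimated at its own rate, which is minimax optimal if the lags used capture the dependence. Low-degree lower bounds match all three thresholds that define the graph.

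## 1 Introduction

Many data sets arrive as a sequence of arrays, such as pollution readings indexed by station, pollutant and hour. Factor models reduce such a series to a few latent processes. Models of Tucker type (Chen et al., 2022) share the rotation invariance of vector factor models (Lam and Yao, 2012), and identify only loading spaces. In models of CP type, each factor has its own rank-one loading tensor, identified up to sign. The correlation between two factors then cannot be normalised away.

Han et al. (2024b) estimate CP-factor models by iterated projections, for nearly orthogonal loadings and uncorrelated factors. Chen et al. (2026) give a version based on contemporaneous covariances. Chang et al. (2023) allow correlated factors for matrix series. Chang, Huang, Yao and Yu (2026), hereafter CHYY, allow them for tensors of any order. CHYY correlate the data with a lagged linear combination $\xi_t$ of the data, which acts as an instrument, and refine the result by a double projection.

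These guarantees have two features in common: (a) the signal condition is placed on the weakest factor, and (b) correlation is at best tolerated. Let $w_{\min}$ be the smallest factor strength. For dense loadings, Theorem 1 of CHYY needs $w_{\min}\gtrsim1$ and $w_{\min}\gg(d^m\log d/n)^{1/2}$, with a suitable $\xi_t$ supplied. Their Theorem 2 has an error term $\gamma_{\max}/w_{\min}^2$, where $\gamma_{\max}$ is the largest lag-one cross-covariance between factors. Their instrument nevertheless suggests a question. *Can a factor that is too weak to be found alone be found through its correlation with another, and if so, which factors can?*

The idea of using one signal to find another is known elsewhere. Richard and Montanari (2014) show that side information helps in tensor PCA. Bardone and Goldt (2024) show that correlated latent variables speed up gradient-based learning. Closest to our problem are Tabanelli et al. (2025), who recover in sequence a spiked matrix and a spiked tensor sharing one vector, and Li (2025), who finds the threshold for two matrices with correlated spikes.

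In the last two models each signal comes in its own array. In a factor model the signals are superposed, with overlapping loadings and strengths of different orders. A strong factor can mask a weak one, and an instrument built from known factors is contaminated by unknown ones. This contamination can cancel the useful correlation exactly. It produces a threshold with no counterpart in those models.

We answer the question with a directed graph on the factors. Every factor reachable from a strong one is recovered in polynomial time (Theorem 1). If all factors are reachable, the rate has no term in $\gamma_{\max}$ and no ratio of strengths (Theorem 2), and a minimax lower bound accompanies it (Theorem 3). Theorems 4 and 5 show that low-degree polynomials cannot improve the three thresholds in the graph.

Section 2 gives the model and the graph, Section 3 the procedure, and Section 4 two examples. Section 5 states the theory and Section 6 its limits. Proofs are in the supplementary material.

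*Notation.* We write $[p]=\{1,\dots,p\}$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ for the spectral and Frobenius norms. The $k$-th singular value is $\sigma_k$, and the $i$-th coordinate vector is $\iota_i$. The outer, Kronecker and Hadamard products are $\circ$, $\otimes$ and $\bullet$. The sine of the angle between two lines is $\sin(x,y)$, and $\operatorname{dist}(x,U)$ is the distance from $x$ to the column space of $U$. A maximum over an empty set is zero. Constants $c,C>0$, and those implied by $\asymp$, depend only on the fixed quantities $r,m,K,\kappa$ introduced below.

## 2 Model

Let $m\ge2$. We observe tensors
$$
\mathcal Y_t=\sum_{i=1}^r w_if_{t,i}\,a_{i,1}\circ\cdots\circ a_{i,m}+\mathcal E_t\in\mathbb R^{d_1\times\cdots\times d_m},\qquad t\in[n],\tag{1}
$$
where $w_i>0$ and $|a_{i,j}|=1$. The process $f_t=(f_{t,1},\dots,f_{t,r})^\top$ is weakly stationary, with zero mean and unit variances. Write $\Upsilon_k=(\Upsilon_{k,i,\ell})=\mathbb E(f_tf_{t-k}^\top)$ and $d=\max_jd_j$.

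Let $y_t=\operatorname{vec}(\mathcal Y_t)$, $e_t=\operatorname{vec}(\mathcal E_t)$ and $a_i=a_{i,m}\otimes\cdots\otimes a_{i,1}$. Let $b_{i,j}$ be the same product without $a_{i,j}$. The mode-$j$ unfolding of (1) is
$$
Y_{t,j}=\sum_{i=1}^r w_if_{t,i}\,a_{i,j}b_{i,j}^\top+E_{t,j}.
$$

**Assumption 1.** The $e_t$ are independent of one another and of the factor process, and $\mathbb E\exp(u^\top e_t)\le\exp(|u|^2/2)$ for all $u$.

**Remark 1.** (a) The bound fixes the unit in which strengths are measured. (b) The covariance of $e_t$ is unknown, need not be separable, and may change with $t$. (c) Serial independence is stronger than the white noise condition of CHYY. (d) The strengths may tend to zero.

Fix $K\ge1$, let $\mathcal K=\{\pm1,\dots,\pm K\}$, and put
$$
\rho_{i\ell}=\max_{k\in\mathcal K}|\Upsilon_{k,i,\ell}|,\qquad\lambda_{i\ell}=w_i\rho_{i\ell}(w_\ell\wedge1),\qquad\lambda_i=\max_{\ell\in[r]}\lambda_{i\ell}.
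$$
Thus $\lambda_{i\ell}$ is the order of the covariance between $w_if_{t,i}$ and a standardised noisy measurement of factor $\ell$ at a nearby time. Four noise levels will appear:
$$
\tau_0=\Big(\frac{d^m}{n}\Big)^{1/4},\quad\tau_1=\Big(\frac dn\Big)^{1/4}+\Big(\frac dn\Big)^{1/2},\quad\tau_2=\frac{d^{m/4}}{\sqrt n},\quad\tau_3=\Big(\frac dn\Big)^{1/2}.
$$

**Definition 1.** Let $M\ge1$. Factor $i$ is a *seed* if $w_i\ge M\tau_0$. There is an *arrow* $\ell\to i$ if
$$
\lambda_{i\ell}\ge M\tau_2\qquad\text{and}\qquad\rho_{i\ell}w_\ell\ge M\tau_1.\tag{2}
$$
The *reachable set* $\mathcal R_M$ consists of the seeds and the endpoints of all directed paths that start at a seed.

When $\rho_{i\ell}$ and $w_\ell$ are bounded away from zero, the first condition in (2) asks only that $w_i\gtrsim M\tau_0/n^{1/4}$. The second condition prevents cancellation by factors not yet found.

## 3 Methodology

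### 3.1 Instruments and four matrices

Cut the sample into disjoint windows of $2K+1$ consecutive times. Form batches $v=0,\dots,r+1$, each with three groups of $N=\lfloor n/\{3(r+2)(2K+1)\}\rfloor$ windows. Within a batch, $\mathcal T_1,\mathcal T_2,\mathcal T_3$ denote the midpoints of the windows in the three groups.

Suppose that $U_1,\dots,U_m$ have orthonormal columns spanning the directions found so far. Let $U=U_m\otimes\cdots\otimes U_1$, and let $U_{-j}$ omit $U_j$. We use all leads and lags of the projected data as instruments:
$$
\xi_t=\big(\Omega^{-1/2}U^\top y_{t-k}\big)_{k\in\mathcal K},\qquad\Omega=I+\frac1N\sum_{s=1}^3\sum_{t\in\mathcal T_s}\sum_{k\in\mathcal K}U^\top y_{t-k}y_{t-k}^\top U.\tag{3}
$$
The factors therefore need not be separated until the search has ended. For $V=I$ or $V=U_{-j}$, define the $d_j\times d_j$ matrices
$$
\Phi_j(V)=\frac1N\sum_{t\in\mathcal T_1}Y_{t,j}VV^\top Y_{t-1,j}^\top,\qquad\Psi_j(V)=\frac1{N^2}\sum_{t\in\mathcal T_1}\sum_{t'\in\mathcal T_2}(\xi_t^\top\xi_{t'})\,Y_{t,j}VV^\top Y_{t',j}^\top.
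$$

| Matrix | Noise level | Role |
|---|---|---|
| $\Phi_j(I)$ | $\tau_0$ | finds the seeds |
| $\Phi_j(U_{-j})$ | $\tau_1$ | finds factors that contaminate the instruments |
| $\Psi_j(I)$ | $\tau_2$ | follows the arrows |
| $\Psi_j(U_{-j})$ | $\tau_3$ | sharpens the estimates |

The matrices $\Phi_j$ are the inner-product unfoldings of Chen et al. (2022) and Han et al. (2024a). The matrix $\Psi_j(I)$ squares an unfolding, as in Hopkins et al. (2015), with two independent groups to avoid bias from the error covariance. The matrix $\Psi_j(U_{-j})$ plays the role of the double projection in CHYY.

### 3.2 Instrument propagation

**Algorithm 1.**

1. On batch 0, let $U_j^{(0)}$ hold the $2r$ leading left singular vectors of $\Phi_j(I)$.
2. For $v=1,\dots,r+1$, work on batch $v$ with $U_j=U_j^{(v-1)}$. Take the $2r$ leading left singular vectors of each of $\Phi_j(U_{-j})$, $\Psi_j(I)$ and $\Psi_j(U_{-j})$. Let $U_j^{(v)}$ be an orthonormal basis for the span of these vectors and of $U_j^{(v-1)}$.
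3. Keep $\xi_t$ and $\mathcal T_3$ from the last round, and put $\hat T=N^{-1}\sum_{t\in\mathcal T_3}U^{(r+1)}U^{(r+1)\top}y_t\xi_t^\top$. Minimise
$$
\Big\|\hat T-\sum_{k=1}^r(\hat a_{k,m}\otimes\cdots\otimes\hat a_{k,1})h_k^\top\Big\|_F
$$
subject to $\sigma_r(\hat a_{1,j},\dots,\hat a_{r,j})\ge1/(4\kappa)$ for all $j$. The $h_k$ are free. Each $\hat a_{k,j}$ ranges over a net of mesh $n^{-1/2}(1+\|\hat T\|_F)^{-1}$ of the unit sphere in the column space of $U_j^{(r+1)}$.

### 3.3 Tuning parameters and computational cost

The inputs are $r$, $K$ and the conditioning bound $\kappa$ of Assumption 2 below. The algorithm does not use $M$, the graph, the strengths or an initial estimator. Each $U_j^{(v)}$ has at most $2r+6rv$ columns, so Step 3 is a search in bounded dimension. The running time is polynomial in $n$, $d$ and $\|\hat T\|_F$. On the event of Theorem 1, $\|\hat T\|_F\le C(\max_iw_i+\tau_3)$.

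## 4 Two examples

Both examples follow from Section 5. The errors are standard normal. The factors are Gaussian with $\Upsilon_k=2^{-|k|}\Upsilon_0$, where $\Upsilon_0$ is a fixed positive definite correlation matrix.

**Correlation removes a computational barrier.** Let $m=2$ and $d\ll n\ll d^2$, so that $\tau_0\to\infty$ and $\tau_1,\tau_2\to0$. Let $w_1\gg\tau_0$ and $w_2=\dots=w_r=1$. Suppose that the nonzero correlations form a connected graph, such as a path. Then every $a_{i,j}$ is estimated at rate $w_i^{-1}\sqrt{d/n}$. The signal condition of CHYY fails here, and their term $\gamma_{\max}/w_{\min}^2$ is of order one. If factor 1 is instead uncorrelated with the others, low-degree polynomials cannot detect those others for suitable random loadings.

**Correlation removes a statistical barrier.** Let $m=3$, $r=2$, $n=d^4$, $w_1=1$ and $w_2=1/d$. If the factors are uncorrelated, no estimator of $a_{2,j}$ is uniformly consistent, whatever its cost. With any fixed nonzero correlation, Algorithm 1 estimates $a_{2,j}$ at the optimal rate $d^{-1/2}$.

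## 5 Theoretical analysis

### 5.1 Assumptions

Fix $\kappa\ge1$.

**Assumption 2.** For each $j$, $d_j\ge d/\kappa$ and $\sigma_r(a_{1,j},\dots,a_{r,j})\ge1/\kappa$.

**Assumption 3.** (i) For all $i,\ell$, all $|k|\le K$ and every finite set of times $\mathcal T$, $\operatorname{Var}(\sum_{t\in\mathcal T}f_{t,i}f_{t-k,\ell})\le\kappa|\mathcal T|$. (ii) Some diagonal matrix $S$ with diagonal entries $\pm1$ satisfies $x^\top\Upsilon_1Sx\ge|x|^2/\kappa$ for all $x$.

Part (i) is a short-memory condition. Part (ii) covers uncorrelated factors with nonzero lag-one autocorrelations of either sign. It also covers nonsingular mixtures of independent, positively autocorrelated series, which is the simulation design of CHYY. It implies $\rho_{ii}\ge1/\kappa$.

The next assumption is used only for lower bounds.

**Assumption 4.** The factor process is Gaussian, and for every $n$ the covariance matrix of $(f_1,\dots,f_n)$ has eigenvalues in $[1/\kappa,\kappa]$. The errors have independent $\mathcal N(0,1)$ entries and are independent of the factors. Also $d_j\ge d/\kappa$ for all $j$, and $d$ exceeds a large constant.

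### 5.2 Guarantees for instrument propagation

**Theorem 1.** *Let Assumptions 1–3 hold. There are constants $M_0$ and $C$ such that, for $M\ge M_0$, the following hold for all $i\in\mathcal R_M$ with probability at least $1-C(d^{-1}+n^{-1/2})$.*

*(i) $\max_j\operatorname{dist}(a_{i,j},U_j^{(r)})\le C/M$.*

*(ii) If $m\ge3$, or if $m=2$ and $\min_\ell w_\ell\ge\kappa^{-1}\vee M\tau_1$, then $\min_k\max_j\sin(\hat a_{k,j},a_{i,j})\le C/M$.*

So the reachable factors are estimated consistently as $M\to\infty$. Unreachable factors may be present, and may be stronger than some reachable ones.

For $m=2$, the dynamics are needed to tell factors apart. Define the profiles $\pi_i=\{\Upsilon_{k,i,\ell}(w_\ell\wedge1)\}_{k\in\mathcal K,\ell\in[r]}$.

**Theorem 2.** *Let Assumptions 1–3 hold, with $M\ge M_0$ and $\mathcal R_M=[r]$. If $m=2$, suppose also that $\sin(\pi_i,\pi_\ell)\ge1/\kappa$ for $i\ne\ell$. With probability at least $1-C(d^{-1}+n^{-1/2})$, there is a permutation $k_1,\dots,k_r$ of $[r]$ such that*
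$$
\max_{j\in[m]}\sin(\hat a_{k_i,j},a_{i,j})\le\frac C{\lambda_i}\sqrt{\frac dn},\qquad i\in[r].
$$

The condition on the profiles corresponds to the eigenvalue separation in Assumption 6 of CHYY. If the strengths are bounded away from zero, it follows from Assumption 3(ii) after enlarging $\kappa$. Since $\lambda_i\ge w_i(w_i\wedge1)/\kappa$, the rate is never worse than for independent factors of the same strengths.

### 5.3 Lower bounds

Let $\bar\rho_{i\ell}=(\sum_{k\in\mathbb Z}\Upsilon_{k,i,\ell}^2)^{1/2}$. Define $\bar\lambda_{i\ell}$ and $\bar\lambda_i$ as before, with $\bar\rho_{i\ell}$ in place of $\rho_{i\ell}$. We say that the lags *capture the dependence* if $\bar\rho_{i\ell}\le\kappa\rho_{i\ell}$ for all $i,\ell$. For a fixed factor process satisfying Assumption 4, this holds with suitable $K$ and $\kappa$ unless some pair is correlated at lag zero only.

**Theorem 3.** *Let Assumption 4 hold, with the strengths and the law of the factors known. For each $i$ and $j$,*
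$$
\inf_{\hat a_1,\dots,\hat a_r}\ \sup\ \mathbb P\Big\{\min_k\sin(\hat a_k,a_{i,j})\ge c\Big(1\wedge\frac1{\bar\lambda_i}\sqrt{\frac dn}\Big)\Big\}\ge\frac12,
$$
*where the supremum is over loadings that are orthonormal in each mode.*

When the lags capture the dependence, Theorem 2 is therefore optimal for every loading.

For laws $\mathbb P$ and $\mathbb Q$ of the sample, let $\operatorname{Adv}_L$ be the supremum of $\mathbb E_{\mathbb P}p$ over polynomials $p$ of degree at most $L$ with $\mathbb E_{\mathbb Q}p^2\le1$. If $\operatorname{Adv}_L\to1$, the two means of any such polynomial differ by a vanishing fraction of its standard deviation under $\mathbb Q$. This is standard evidence of computational hardness (Kunisky et al., 2019), though not a proof of it.

In each mode choose $r$ disjoint blocks of $d'=\lfloor d/(\kappa r)\rfloor$ coordinates. A *sign vector* on a block has entries $\pm d'^{-1/2}$ there and zeros elsewhere. It is *random* if the signs are independent and uniform.

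**Theorem 4.** *Let Assumption 4 hold. Suppose that $R\subset[r]$ satisfies*
$$
w_i\le\varepsilon\tau_0\quad\text{and}\quad\max_{\ell\in R}\bar\lambda_{i\ell}\le\varepsilon\tau_2\qquad\text{for all }i\notin R.
$$
*Let $a_{i,j}$ be a sign vector on block $i$, fixed for $i\in R$ and independently random for $i\notin R$. Let $\mathbb P$ be the law of (1), and $\mathbb Q$ its law with the terms $i\notin R$ deleted. If $L\le n$ and $\varepsilon^2L^{(m-1)/2}\le c$, then*
$$
\operatorname{Adv}_L^2\le1+C\varepsilon^2L^{(m-1)/2}.\tag{4}
$$

Theorems 1 and 4 give a dichotomy. Suppose that Assumptions 1–4 hold, the lags capture the dependence, and $M\to\infty$. Suppose also that every nonzero $\rho_{i\ell}w_\ell$ is at least $M\tau_1$, and that no ratio $w_i/\tau_0$ or $\lambda_{i\ell}/\tau_2$ lies in $(1/M,M)$. Then Theorem 4 applies with $R=\mathcal R_M$ and $\varepsilon=\kappa/M$. **The reachable factors are recovered for all admissible loadings. For the loadings of Theorem 4, the remaining factors cannot even be detected at degree $n\wedge M^{1/m}$.**

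The second condition in (2) does not appear in Theorem 4. It is needed nonetheless.

**Theorem 5.** *Let $r=3$, $d_1=\dots=d_m=d$ with $d$ large, $n\ge d^m$ and $0<\varepsilon<1$. There is a model with random loadings, satisfying Assumptions 1–4 with an absolute constant $\kappa$, in which*
$$
w_1=1,\qquad\lambda_{31}\asymp\varepsilon^2d^{1/4}\tau_2,\qquad\rho_{31}w_1\asymp\varepsilon\tau_1.
$$
*Its law $\mathbb P$ and the law $\mathbb Q$ of a one-factor model satisfy (4), under the same conditions on $L$.*

Take $n\gg d^m$ and $\varepsilon=d^{-\delta}$ with $0<\delta<1/8$. Factor 1 is a seed and $\lambda_{31}\gg\tau_2$, yet factor 3 is invisible to low-degree polynomials. In this sense $\tau_1$ in (2) cannot be lowered by any power of $d$.

## 6 Discussion

Whether a factor can be recovered depends on its position in the correlation graph as well as on its strength. Suppose that the strengths and the nonzero $\rho_{i\ell}$ are bounded away from zero, and that $n\gg d^{m/2}$. Then one seed in each connected component suffices for the whole model.

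Several points remain open. We have not classified the cases where only the second condition in (2) fails. Theorem 5 shows that some of them are hard. We do not exploit sparsity, allow serially dependent errors, or derive limiting distributions. The sample splitting and the final grid search were chosen for the proofs, and we report no numerical experiments.

## References

Auddy, A. and Yuan, M. (2023). Perturbation bounds for (nearly) orthogonally decomposable tensors with statistical applications. *Inf. Inference*, 12, 1044–1072.

Bardone, L. and Goldt, S. (2024). Sliding down the stairs: how correlated latent variables accelerate learning with neural networks. arXiv:2404.08602.

Chang, J., He, J., Yang, L., and Yao, Q. (2023). Modelling matrix time series via a tensor CP-decomposition. *J. R. Stat. Soc. B*, 85, 127–148.

Chang, J., Huang, G., Yao, Q., and Yu, L. (2026). CP-factorization for high dimensional tensor time series and double projection iterations. arXiv:2606.08560.

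Chen, B., Han, Y., and Yu, Q. (2026). Estimation and inference for CP tensor factor models. *J. Econom.*, 253, 106167.

Chen, R., Yang, D., and Zhang, C.-H. (2022). Factor models for high-dimensional tensor time series. *J. Am. Stat. Assoc.*, 117, 94–116.

Han, Y., Chen, R., Yang, D., and Zhang, C.-H. (2024a). Tensor factor model estimation by iterative projection. *Ann. Stat.*, 52, 2641–2667.

Han, Y., Yang, D., Zhang, C.-H., and Chen, R. (2024b). CP factor model for dynamic tensors. *J. R. Stat. Soc. B*, 86, 1383–1413.

Hopkins, S. B., Shi, J., and Steurer, D. (2015). Tensor principal component analysis via sum-of-squares proofs. *Proc. COLT*.

Kunisky, D., Wein, A. S., and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: inference for the number of factors. *Ann. Stat.*, 40, 694–726.

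Li, Z. (2025). The algorithmic phase transition in correlated spiked models. arXiv:2511.06040.

Richard, E. and Montanari, A. (2014). A statistical model for tensor PCA. *Proc. NeurIPS*.

Tabanelli, H., Mergny, P., Zdeborová, L., and Krzakala, F. (2025). Computational thresholds in multi-modal learning via the spiked matrix-tensor model. arXiv:2506.02664.

---

# Supplementary Material

Section A proves the theorems and Section B the auxiliary lemmas. "With high probability" means with probability at least $1-C(d^{-1}+n^{-1/2})$. For Theorems 1 and 2 we may thus assume that $n$ and $d$ exceed any given constant. Put $\nu=\tau_3\wedge n^{-1/4}$. Since $m\ge2$,
$$
\tau_1\le2\tau_0,\qquad\tau_3\le\tau_2\le\tau_0\wedge\tau_0^2,\qquad\nu(1\vee\tau_0)\le\tau_2.\tag{S.1}
$$
The *dual vectors* of linearly independent $x_1,\dots,x_q$ are the vectors $x_\ell^+$ in their span with $x_i^\top x_\ell^+=I(i=\ell)$. Their norms are at most $1/\sigma_q(x_1,\dots,x_q)$.

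## A Proofs of Theorems 1–5

### A.1 Proof of Theorem 1

Assume that $\mathcal R_M\neq\emptyset$. Step 1 describes one round. Step 2 shows that the search cannot stall before covering $\mathcal R_M$. Step 3 separates the factors.

#### Step 1: The effect of one round

Let $\eta=(2\kappa\sqrt r)^{-1}$ and
$$
\delta_{i,v}=\max_j\operatorname{dist}(a_{i,j},U_j^{(v)}),\qquad R_v=\{i:\delta_{i,v}\le\eta\},\qquad\omega_v=\max_{i\notin R_v}w_i|U^{(v)\top}a_i|.
$$
The sets $R_v$ increase with $v$. By Weyl's inequality,
$$
\sigma_{\min}\big\{(U_j^{(v)\top}a_{i,j})_{i\in R_v}\big\}\ge1/(2\kappa).\tag{S.2}
$$
For a vector $u$, let $\beta(u)=(w_ia_i^\top u)_{i\in[r]}$ and $|u|_*^2=|u|^2+|\beta(u)|^2$. We measure the quality of the instruments by the seminorm
$$
\phi_v(\alpha)=\max_{k\in\mathcal K}\ \sup_u\frac{|\alpha^\top\Upsilon_k\beta(u)|}{|u|_*},\qquad\alpha\in\mathbb R^r,
$$
where $u\ne0$ ranges over the column space of $U^{(v)}$. It is nondecreasing in $v$, and $\phi_v(\alpha)\le r|\alpha|$.

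Let $\ell\in R_v$. In each mode take the $\ell$-th dual vector of the projected loadings in (S.2), and form their Kronecker product. This gives $u$ in the column space of $U^{(v)}$ with $|u|\le(2\kappa)^m$ and $a_i^\top u=I(i=\ell)$ for $i\in R_v$. Hence $|\beta(u)-w_\ell\iota_\ell|\le C\omega_v$, and
$$
\phi_v(\alpha)\ge c\,\frac{w_\ell|\alpha^\top\Upsilon_k\iota_\ell|-C\omega_v|\alpha|}{1+w_\ell+\omega_v},\qquad\ell\in R_v,\ k\in\mathcal K.\tag{S.3}
$$

In round $v$, put $\hat g_{i,s}=N^{-1}\sum_{t\in\mathcal T_s}f_{t,i}\xi_t$. The next two lemmas are proved in Sections B.1 and B.2.

**Lemma L1.** *With high probability, in each round $v\ge1$ there are vectors $g_1,\dots,g_r$ such that $|\sum_i\alpha_ig_i|\asymp\phi_{v-1}(\alpha)$ for all $\alpha$, and $|\hat g_{i,s}-g_i|\le C\nu$ for all $i,s$.*

Fix a large constant $C_1$, and let $J_v=\{i:\phi_{v-1}(\iota_i)\ge C_1\nu\}$ and $\chi_v=\nu\max_{i\notin J_v}w_i$. By Lemma L1,
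$$
|\hat g_{i,s}-g_i|\le(C/C_1)|g_i|,\qquad i\in J_v,\tag{S.4}
$$
with $C$ free of $C_1$. The constant $M_0$ is chosen after $C_1$.

**Lemma L2.** *With high probability, for all $i\in[r]$ and $v\in[r+1]$,*

*(a) $w_i\delta_{i,0}\le C\tau_0$;*

*(b) $w_i|U^{(v-1)\top}a_i|\,\delta_{i,v}\le C\tau_1$;*

*(c) $w_i\{\phi_{v-1}(\iota_i)+\nu\}\delta_{i,v}\le C(\tau_2+\chi_v)$;*

*(d) if $R_{v-1}=[r]$, then (c) holds with $\tau_3$ in place of $\tau_2$.*

We work on these events from now on.

#### Step 2: The search covers the reachable set

By (a), $R_0$ contains the seeds, so it is nonempty. Hence some $v_*\in[r]$ has $R_{v_*}=R_{v_*-1}$. Call this set $R$, and write $\phi_*=\phi_{v_*-1}$.

Every $i\notin R$ has $\delta_{i,v_*}>\eta$, so (b) gives $\omega_{v_*-1}\le C\tau_1$. In words, if a round finds nothing new, its instruments were nearly uncontaminated. By (S.3), there is a constant $C_2$ such that
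$$
\ell\in R,\quad\rho_{i\ell}w_\ell\ge C_2\tau_1\quad\Longrightarrow\quad w_i\phi_*(\iota_i)\ge c\lambda_{i\ell}.\tag{S.5}
$$

Suppose that $w_i\ge C_3(1\vee\tau_0)$ with $C_3$ large. Then $i\in R_0$ by (a), and (S.5) applies with $\ell=i$. So $\phi_*(\iota_i)\ge c\ge C_1\nu$, and $i\in J_v$ for all $v\ge v_*$. By (S.1) and (c),
$$
\chi_v\le C\tau_2,\qquad w_i\{\phi_{v-1}(\iota_i)+\nu\}\delta_{i,v}\le C\tau_2\qquad(i\in[r],\ v\ge v_*).\tag{S.6}
$$

Now let $\ell\in R$, and suppose that either $\ell\to i$, or $\ell=i$ is a seed. In both cases, using (S.1) for the second, $\rho_{i\ell}w_\ell\ge M\tau_1/(2\kappa)$ and $\lambda_{i\ell}\ge M\tau_2/\kappa$. Then (S.5) and (S.6) give
$$
w_i\phi_*(\iota_i)\ge cM\tau_2,\qquad\delta_{i,v_*}\le C/M\le\eta.\tag{S.7}
$$
In particular $i\in R$. By induction along paths, (S.7) holds for every $i\in\mathcal R_M$. This proves part (i).

#### Step 3: Separating the factors

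Here $g_i$ and $\hat g_i=\hat g_{i,3}$ refer to round $r+1$. Put
$$
T=\sum_iw_ia_i\hat g_i^\top,\qquad\epsilon_*=\tau_3+\max_iw_i|\hat g_i|\delta_{i,r+1}.
$$
By (S.6), $\epsilon_*\le C\tau_2$.

The errors $e_t$, $t\in\mathcal T_3$, are independent of $U^{(r+1)}$ and of the instruments. Also $N^{-1}\sum_{t\in\mathcal T_s}|\xi_t|^2\le C$ by (3). So the noise in $\hat T$ has expected squared Frobenius norm at most $C/n$, and its norm is at most $\tau_3$ with high probability. Since $\operatorname{dist}(a_i,U^{(r+1)})\le m\delta_{i,r+1}$, we get $\|\hat T-T\|_F\le C\epsilon_*$.

We next construct a competitor in Step 3 of Algorithm 1. For $i\in R_{r+1}$, use the projection of the $i$-th term of $T$, with its loadings normalised. Each other term has norm at most $\epsilon_*/\eta$. Replace those terms by zero, with orthonormal loadings orthogonal to the ones already chosen.

This competitor is within $C\epsilon_*$ of $T$, and its loading matrices have $\sigma_r\ge1/(2\kappa)$ by (S.2). Moreover, $\max_iw_i|\hat g_i|\le C\|T\|_F\le C(\|\hat T\|_F+\epsilon_*)$. Rounding to the net therefore moves it by at most $C\epsilon_*$ and leaves it feasible. Hence the fitted tensor $T'$ satisfies
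$$
\|T'-T\|_F\le C\epsilon_*.\tag{S.8}
$$

We use the following componentwise bound, proved in Section B.3. Auddy and Yuan (2023) give bounds of this type for orthogonal components.

**Lemma L3.** *Let $\|\sum_{\ell=1}^rx_\ell\circ y_\ell\circ z_\ell-\sum_{k=1}^rx_k'\circ y_k'\circ z_k'\|_F\le\epsilon$, where $\epsilon>0$. Suppose that the four matrices $(x_\ell)$, $(y_\ell)$, $(x_k')$, $(y_k')$ have unit columns and $\sigma_r\ge c_0$. Fix $i$, and suppose that each $\ell\ne i$ has $|z_\ell|\le\epsilon$ or $\sin(z_\ell,z_i)\ge c_0$. If $\epsilon\le c|z_i|$, then some $k$ has $z_k'\ne0$ and*
$$
\sin(x_i,x_k')\vee\sin(y_i,y_k')\vee\sin(z_i,z_k')\le C\epsilon/|z_i|.
$$
*Here $c$ and $C$ depend only on $r$ and $c_0$.*

Apply the lemma to $T$ and $T'$, with $\epsilon=C\tau_2$, $x_\ell=a_{\ell,1}$, $y_\ell=a_{\ell,2}$ and $z_\ell=w_\ell a_{\ell,3}\otimes\cdots\otimes a_{\ell,m}\otimes\hat g_\ell$.

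Let $i\in\mathcal R_M$. If $i\notin J_{r+1}$, then $w_i\phi_*(\iota_i)\le C_1\chi_{r+1}\le C\tau_2$, contrary to (S.7). So $i\in J_{r+1}$, and (S.4) and (S.7) give $|z_i|\ge cM\tau_2$.

*The case $m\ge3$.* The sine between two Kronecker products is at least the sine between any pair of corresponding components. So $\sin(z_\ell,z_i)\ge1/\kappa$ whenever $z_\ell\ne0$. For the same reason, the bound on $\sin(z_i,z_k')$ covers modes $3,\dots,m$. Part (ii) follows.

*The case $m=2$.* Here $z_\ell=w_\ell\hat g_\ell$, and the separation must be checked. If $\alpha$ is supported on $R$, Assumption 3(ii) gives $\ell\in R$ with $|\alpha^\top\Upsilon_1\iota_\ell|\ge|\alpha|/(\kappa\sqrt r)$. Since $w_\ell\ge\kappa^{-1}\vee M\tau_1$, (S.3) gives $\phi_*(\alpha)\ge c|\alpha|$.

Let $\ell\ne i$, and let $C'$ be large. If $\ell\notin J_{r+1}$ or $w_\ell|g_\ell|\le C'\tau_2$, then $|z_\ell|\le\epsilon$ after enlarging the constant in $\epsilon$. Otherwise let $xg_\ell$ be the projection of $g_i$ on $g_\ell$. Then $|x||g_\ell|\le|g_i|\le C$, and
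$$
\sin(g_i,g_\ell)\ge c|g_i-xg_\ell|\ge c\,\phi_*(\iota_i-x\iota_\ell).
$$
If $\ell\in R$, this is at least $c$. If $\ell\notin R$, then $w_\ell\phi_*(\iota_\ell)\le C\tau_2$ by (S.6). Thus $|x|\phi_*(\iota_\ell)\le C/C'$, while $\phi_*(\iota_i)\ge c$, and the sine is again at least $c$.

This lower bound does not depend on $C_1$. By (S.4) it passes to $\sin(\hat g_i,\hat g_\ell)$ when $C_1$ is large. Lemma L3 now gives part (ii). $\square$

### A.2 Proof of Theorem 2

By Step 2, $R_r=[r]$, so $\omega_r=0$. Since $|\beta_\ell(u)|\le(w_\ell\wedge1)|u|_*$, the lower bound (S.3) is matched from above:
$$
\phi_r(\alpha)\asymp\max_{k\in\mathcal K,\,\ell\in[r]}|\alpha^\top\Upsilon_k\iota_\ell|(w_\ell\wedge1)\asymp\Big|\sum_i\alpha_i\pi_i\Big|.\tag{S.9}
$$
Every $\ell$ with $w_\ell\ge1$ therefore lies in $J_{r+1}$, so $\chi_{r+1}\le\nu\le\tau_3$. Lemma L2(d) gives $\epsilon_*\le C\tau_3$.

Step 3 shows that $J_{r+1}=[r]$. By (S.4) and (S.9), $|z_i|=w_i|\hat g_i|\asymp\lambda_i$. For $m=2$, (S.9) and Lemma L1 give $\sin(g_i,g_\ell)\asymp\sin(\pi_i,\pi_\ell)$, and (S.4) passes the separation to the $\hat g_i$.

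Now apply Lemma L3 to (S.8), with $\epsilon=C\tau_3$. Since $\lambda_i\ge M\tau_3/\kappa$, the resulting errors $C\tau_3/\lambda_i$ are below $1/(2\kappa)$. Distinct $i$ therefore receive distinct $k$. $\square$

### A.3 Proof of Theorem 3

Let $x_i=(w_if_{t,i})_{t\in[n]}$. For $R\subset[r]$, let $z$ be $(x_\ell)_{\ell\in R}$ plus independent standard normal noise. The covariance of $z$ dominates the diagonal matrix with entries $1+w_\ell^2/\kappa$. Hence
$$
\mathbb E|\mathbb E(x_i\mid z)|^2\le\sum_{t,t'\in[n]}\sum_{\ell\in R}\frac{w_i^2w_\ell^2\Upsilon_{t-t',i,\ell}^2}{1+w_\ell^2/\kappa}\le\kappa n\sum_{\ell\in R}\bar\lambda_{i\ell}^2.\tag{S.10}
$$

Set every loading of factor $\ell$ equal to $\iota_\ell$, except that $a_{i,j}=\sqrt{1-\delta^2}\,\iota_i+\delta u$ with $0<\delta\le1/2$. Let $u$ range over a $1/2$-separated set of at least $e^{cd}$ unit vectors orthogonal to $\iota_1,\dots,\iota_r$. Any two candidates $a,a'$ satisfy $\sin(a,a')\ge\delta/3$ and $s:=1-a^\top a'\le2\delta^2$.

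Let $\Gamma$ be the covariance of $(x_1,\dots,x_r)$, let $\Pi=\Gamma(I+\Gamma)^{-1}$, and let $P$ project on the block of $x_i$. Under the two candidates, the sample has covariances $I+B\Gamma B^\top$ and $I+B'\Gamma B'^\top$. Here $B$ and $B'$ have orthonormal columns, and $B'^\top B=I-sP$.

The two determinants agree, and the second covariance has inverse $I-B'\Pi B'^\top$. Using $\Gamma-\Pi=\Gamma\Pi$, twice the Kullback–Leibler divergence equals
$$
\operatorname{tr}\Gamma-\operatorname{tr}\Pi-\operatorname{tr}\{\Pi(I-sP)\Gamma(I-sP)\}=2s\operatorname{tr}(P\Gamma\Pi)-s^2\operatorname{tr}(\Pi P\Gamma P).
$$
The last trace is nonnegative, and $\operatorname{tr}(P\Gamma\Pi)$ is the left side of (S.10) with $R=[r]$. So the divergence is at most $C\delta^2n\bar\lambda_i^2$.

Take $\delta=c(1\wedge\tau_3/\bar\lambda_i)$ with $c$ small. By Fano's inequality, no rule identifies a uniformly chosen candidate with probability above $1/(2r)$. Given $r$ estimates, pick one at random and return the nearest candidate. This succeeds with probability at least $1/r$ whenever one estimate is at sine distance below $\delta/6$ from the truth. That event therefore has average probability at most $1/2$. $\square$

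### A.4 Proof of Theorem 4

We use Theorem 2.6 of Kunisky et al. (2019). Suppose that the data are a standard normal vector $G$ under $\mathbb Q$, and $X+G$ under $\mathbb P$, where $X$ is independent of $G$ and has all moments finite. Then, for an independent copy $X'$ of $X$,
$$
\operatorname{Adv}_L^2=\sum_{k=0}^L\mathbb E\langle X,X'\rangle^k/k!.\tag{S.11}
$$

The vector $z=(a_\ell^\top y_t)_{\ell\in R,\,t\in[n]}$ has the same law under $\mathbb P$ and $\mathbb Q$. Given $z$, the orthogonal coordinates follow the model above with $X=\sum_{i\notin R}a_ix_i^\top$. Apply (S.11) conditionally on $z$, and then the Cauchy–Schwarz inequality. This bounds $\operatorname{Adv}_L^2$ by the right side of (S.11), with $X,X'$ now conditionally independent given $z$.

The blocks are disjoint, so
$$
\langle X,X'\rangle=\sum_{i\notin R}(x_i^\top x_i')\prod_{j=1}^ma_{i,j}^\top a_{i,j}'.
$$
The $m+1$ inner products in each summand are independent. By Khintchine's inequality, $\|a_{i,j}^\top a_{i,j}'\|_{L^k}\le C\sqrt{k/d}$.

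The pair $(x_i,x_i')$ is centred Gaussian, with covariance of norm at most $2\kappa w_i^2$. So $x_i^\top x_i'$ is a combination of $2n$ independent $\chi^2_1$ variables with coefficients at most $\kappa w_i^2$ in absolute value. Its mean is the left side of (S.10). By Bernstein's inequality, for $k\le n$,
$$
\|x_i^\top x_i'\|_{L^k}\le C\big(n\varepsilon^2\tau_2^2+w_i^2\sqrt{nk}\big)\le C\varepsilon^2d^{m/2}\sqrt k.
$$
Thus $\|\langle X,X'\rangle\|_{L^k}\le C\varepsilon^2k^{(m+1)/2}$. Since $k!\ge(k/e)^k$, the $k$-th term of (S.11) is at most $(C\varepsilon^2L^{(m-1)/2})^k$. Summing gives (4). $\square$

### A.5 Proof of Theorem 5

Let $\zeta_{t,1},\zeta_{t,2},\zeta_{t,3}$ be independent stationary Gaussian AR(1) series with coefficient $1/2$ and unit variance. Put $\vartheta=2^{-m/2}$, $w_1=1$, $w_2=\varepsilon(d/n)^{1/4}$, $w_3=\varepsilon\tau_0$, and
$$
f_{t,1}=\sqrt{1-\vartheta^2w_2^2}\,\zeta_{t,1}-\vartheta w_2\zeta_{t,2},\qquad f_{t,2}=\zeta_{t,2},\qquad f_{t,3}=(\zeta_{t,2}+\zeta_{t,3})/\sqrt2.
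$$
Let $a_{1,j}$ be a fixed sign vector on block 1. Let $s_j$ and $a_{3,j}$ be independent random sign vectors on blocks 2 and 3, and put $a_{2,j}=(a_{1,j}+s_j)/\sqrt2$.

The loading matrices are uniformly well conditioned. So is the map $\zeta_t\mapsto f_t$, because $\vartheta w_2\le1/2$. Hence Assumptions 1–4 hold with $S=I$. Also $\rho_{31}=\vartheta w_2/(2\sqrt2)$, which gives the stated orders.

The signal in $y_t$ is
$$
\sqrt{1-\vartheta^2w_2^2}\,\zeta_{t,1}a_1+w_2f_{t,2}(a_2-\vartheta a_1)+w_3f_{t,3}a_3.
$$
Since $a_1^\top a_2=\vartheta$, the last two terms are orthogonal to $a_1$. They are also independent of the first term. This is the cancellation: the observable series $a_1^\top y_t$ carries no information on factors 2 and 3.

Let $\mathbb Q$ keep only the first term, and argue as in Section A.4 with $z=(a_1^\top y_t)_t$. Now
$$
\langle X,X'\rangle=2^{-m}(x_2^\top x_2')\Big\{\prod_j(1+s_j^\top s_j')-1\Big\}+(x_3^\top x_3')\prod_ja_{3,j}^\top a_{3,j}',
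$$
and both $x_i^\top x_i'$ have mean zero. For $k\le n$, the first summand has $L^k$ norm at most $Cw_2^2\sqrt{nk}\sqrt{k/d}=C\varepsilon^2k$. The second has norm at most $C\varepsilon^2k^{(m+1)/2}$, as before. So (4) follows. $\square$

## B Proofs of Auxiliary Lemmas

By Assumption 3(i) and Chebyshev's inequality, with high probability,
$$
\Big\|\frac1N\sum_{t\in\mathcal T_s}f_tf_{t-k}^\top-\Upsilon_k\Big\|+\Big\|\frac1N\sum_{t\in\mathcal T_s}f_{t-k}f_{t-k}^\top-\Upsilon_0\Big\|\le\nu\tag{S.12}
$$
for all groups and all $|k|\le K$. We condition on factors satisfying (S.12). In round $v$ we also condition on the earlier batches, so that $U=U^{(v-1)}$ is fixed.

We use Schur's bound $\lambda_{\min}(G\bullet G')\ge\lambda_{\min}(G)\min_iG'_{ii}$ for positive semidefinite $G$ and $G'$.

### B.1 Proof of Lemma L1

The matrix $U$ has a bounded number of columns. By Chebyshev's inequality, with high probability, for all $i$, $s$ and $k\in\mathcal K$,
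$$
\frac1N\sum_{t\in\mathcal T_s}|U^\top e_{t-k}|^2\le C,\qquad\Big|\frac1N\sum_{t\in\mathcal T_s}f_{t,i}U^\top e_{t-k}\Big|\le\nu.\tag{S.13}
$$
Assumption 3(ii) and the Cauchy–Schwarz inequality give $\Upsilon_0\succeq I/(r\kappa^2)$.

For $u=Ux$ we have $u^\top y_t=\beta(u)^\top f_t+u^\top e_t$. Over the times entering $\Omega$, the first summand has root mean square $\asymp|\beta(u)|$. The second has root mean square at most $C|u|$. The triangle inequality, used in both directions, gives $x^\top\Omega x\asymp|Ux|_*^2$. Therefore, for every $h$,
$$
|\Omega^{-1/2}h|\asymp\sup_{x\ne0}|x^\top h|/|Ux|_*.\tag{S.14}
$$

Let $g_i$ stack the vectors $\Omega^{-1/2}\sum_\ell\Upsilon_{k,i,\ell}w_\ell U^\top a_\ell$ over $k\in\mathcal K$. The first claim follows from (S.14). So does the second, because (S.12) and (S.13) give
$$
\Big|\frac1N\sum_{t\in\mathcal T_s}f_{t,i}\,u^\top y_{t-k}-\iota_i^\top\Upsilon_k\beta(u)\Big|\le2\nu|u|_*.\qquad\square
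$$

### B.2 Proof of Lemma L2

One inequality handles all four matrices. It needs no gap between singular values and no bound on the ratios of the weights.

**Lemma L4.** *For $s=1,2$, let $Z_s=X_s+W_s\in\mathbb R^{d_j\times p}$, where $X_s=A\Lambda H_s+F_s$ is deterministic and has rank at most $r$. Assume the following.*

- *The matrix $A$ has at most $r$ columns $\alpha_i$, all of unit norm, and $\sigma_{\min}(A)\ge c$. Also $\Lambda=\operatorname{diag}(\mu_i)$ with $\mu_i\ge0$.*
- *We have $\|H_s\|\le C$, and $x^\top H_1H_2^\top Sx\ge c|x|^2$ for all $x$ and some diagonal sign matrix $S$.*
- *The matrices $W_1,W_2$ are independent, and $\mathbb E\exp\langle B,W_s\rangle\le\exp(\sigma^2\|B\|_F^2/2)$ for all $B$.*

*Put $\theta=\sigma\{d(d+p)\}^{1/4}+\|F_1\|+\|F_2\|$. Let $P$ project on the $2r$ leading left singular vectors of $Z_1Z_2^\top$. With probability at least $1-Ce^{-d}$, we have $\mu_i|(I-P)\alpha_i|\le C\theta$ for all $i$.*

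*Proof.* Let $\Pi$ project on the sum of the row spaces of $X_1$ and $X_2$, which has dimension at most $2r$. For unit vectors $u,u'$ and $t^2\sigma^4\le1/2$,
$$
\mathbb E\exp\{t\,u^\top W_1(I-\Pi)W_2^\top u'\}\le\mathbb E\exp(t^2\sigma^2|W_2^\top u'|^2/2)\le(1-t^2\sigma^4)^{-p/2}\le e^{pt^2\sigma^4}.
$$
The middle step uses $e^{|h|^2/2}=\mathbb Ee^{G^\top h}$ for standard normal $G$. Chernoff's bound and a union bound over $1/4$-nets give, with probability at least $1-Ce^{-d}$,
$$
\|W_1(I-\Pi)W_2^\top\|\le C\sigma^2(\sqrt{dp}+d)\le C\theta^2,\qquad\|W_s\Pi\|\le C\sigma\sqrt d\le C\theta.
$$

Write $Z_s\Pi=A\Lambda H_s+G_s$, where $G_s=F_s+W_s\Pi$ has norm at most $C\theta$. The matrix $Z_1\Pi Z_2^\top$ has rank at most $2r$ and differs from $Z_1Z_2^\top$ by $W_1(I-\Pi)W_2^\top$. Hence $\sigma_{2r+1}(Z_1Z_2^\top)\le C\theta^2$, and so $\|(I-P)Z_1\Pi Z_2^\top\|\le C\theta^2$.

Put $\Delta=(I-P)A\Lambda$. Applying the last matrix to the dual vector $\alpha_i^+$ gives
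$$
\big|\{\Delta H_1+(I-P)G_1\}(\mu_iH_2^\top\iota_i+G_2^\top\alpha_i^+)\big|\le C\theta^2.
$$
Hence $\mu_i|\Delta H_1H_2^\top\iota_i|\le C(\theta^2+\theta\|\Delta\|_F+\theta\mu_i)$.

Multiply by $|(I-P)\alpha_i|\le1$, and note that $\mu_i|(I-P)\alpha_i|=|\Delta\iota_i|$. Summing over $i$ gives
$$
c\|\Delta\|_F^2\le\operatorname{tr}(\Delta H_1H_2^\top S\Delta^\top)\le\sum_i|\Delta\iota_i|\,|\Delta H_1H_2^\top\iota_i|\le C(\theta^2+\theta\|\Delta\|_F).
$$
Thus $\|\Delta\|_F\le C\theta$. $\square$

*Proof of (a) and (b).* We have $\Phi_j(V)=Z_1Z_2^\top$, where $Z_s$ places the blocks $N^{-1/2}Y_{t+1-s,j}V$, $t\in\mathcal T_1$, side by side. Write $V^\top b_{i,j}=|V^\top b_{i,j}|\,\tilde b_i$ with $|\tilde b_i|=1$. Take $\alpha_i=a_{i,j}$, $\mu_i=w_i|V^\top b_{i,j}|$, $F_s=0$ and $\sigma=N^{-1/2}$. The $i$-th row of $H_s$ is $N^{-1/2}(f_{t+1-s,i}\tilde b_i^\top)_{t\in\mathcal T_1}$.

By (S.12), $\|H_s\|\le C$. Moreover,
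$$
H_1H_2^\top S=\Big(\frac1N\sum_{t\in\mathcal T_1}f_tf_{t-1}^\top S\Big)\bullet(\tilde b_i^\top\tilde b_\ell)_{i,\ell}.
$$
Its symmetric part dominates $I/(2\kappa)$, by Assumption 3(ii), (S.12) and Schur's bound. So Lemma L4 applies.

For $V=I$ we have $p\le nd^{m-1}$ and $\theta\le C\tau_0$, which gives (a). For $V=U_{-j}$ we have $p\le Cn$ and $\theta\le C\tau_1$. Since $|U_{-j}^\top b_{i,j}|\ge|U^\top a_i|$, this gives (b).

*Proof of (c) and (d).* Condition also on the errors at all times of the batch other than the midpoints. This fixes $\xi_t$, $g_i$, $\hat g_{i,s}$ and the event (S.13). We have $\Psi_j(V)=Z_1Z_2^\top$, where
$$
Z_s=\frac1N\sum_{t\in\mathcal T_s}(Y_{t,j}V)\otimes\xi_t^\top=\sum_iw_ia_{i,j}(V^\top b_{i,j}\otimes\hat g_{i,s})^\top+W_s.
$$
The matrices $W_1,W_2$ are conditionally independent. Since $N^{-1}\sum_{t\in\mathcal T_s}|\xi_t|^2\le C$, we may take $\sigma=CN^{-1/2}$.

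Let $F_s$ collect the terms with $i\notin J_v$, so that $\|F_s\|\le C\chi_v$. For $i\in J_v$, take $\alpha_i=a_{i,j}$ and $\mu_i=w_i|g_i|$. The corresponding row of $H_s$ is $(V^\top b_{i,j}\otimes\hat g_{i,s})^\top/|g_i|$. Define $H$ in the same way with $g_i$ in place of $\hat g_{i,s}$.

The Gram matrix of the vectors $V^\top b_{i,j}$ is a Hadamard product over the modes. It dominates $cI$ when $V=I$, by Assumption 2. It also does so when $V=U_{-j}$ and $R_{v-1}=[r]$, by (S.2). In both cases Schur's bound gives $HH^\top\succeq cI$. By (S.4), $\|H_s-H\|\le C/C_1$. So Lemma L4 applies with $S=I$ when $C_1$ is large.

In the first case $p\le Cd^{m-1}$ and $\theta\le C(\tau_2+\chi_v)$. In the second case $p\le C$ and $\theta\le C(\tau_3+\chi_v)$. This proves (c) and (d) for $i\in J_v$, where $\phi_{v-1}(\iota_i)+\nu\le C|g_i|$. For $i\notin J_v$, both claims follow from $w_i\nu\le\chi_v$. $\square$

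### B.3 Proof of Lemma L3

Let $P'$ project on the span of the $x_k'$, and write $P'x_\ell=\sum_kp_{k\ell}x_k'$. Then $|p_{k\ell}|\le1/c_0$.

Apply $I-P'$ to the first mode of the difference of the two tensors, and contract the second mode with $y_i^+$. This gives $|(I-P')x_i|\,|z_i|\le C\epsilon$. Contracting the first mode with the dual vector of $x_k'$ instead gives
$$
\Big\|\sum_\ell p_{k\ell}\,y_\ell z_\ell^\top-y_k'z_k'^\top\Big\|_F\le C\epsilon.\tag{S.15}
$$
A further contraction with $y_\ell^+$ shows that $p_{k\ell}z_\ell$ is within $C\epsilon$ of the span of $z_k'$, for all $k$ and $\ell$.

Call $k$ *heavy* if $|p_{ki}||z_i|\ge C'\epsilon$, where $C'$ is large. For heavy $k$ we have $z_k'\ne0$ and $\sin(z_i,z_k')\le c_0/2$. Each $\ell\ne i$ then has $|z_\ell|\le\epsilon$ or $\sin(z_\ell,z_k')\ge c_0/2$. In either case $|p_{k\ell}||z_\ell|\le C\epsilon$, with $C$ free of $C'$.

By (S.15), $\|p_{ki}y_iz_i^\top-y_k'z_k'^\top\|_F\le C\epsilon$. Hence
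$$
\sin(y_i,y_k')\vee\sin(z_i,z_k')\le\frac{C\epsilon}{|p_{ki}||z_i|}\le\frac C{C'}.\tag{S.16}
$$
Distinct $y_k'$ are at sine distance at least $c_0$, so at most one $k$ is heavy.

Let $k$ maximise $|p_{ki}|$. No other index is heavy, so $|x_i-p_{ki}x_k'|\le C\epsilon/|z_i|$. If $\epsilon/|z_i|$ is small, then $|p_{ki}|\ge1/2$. Thus $k$ is heavy, and (S.16) completes the proof. $\square$
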